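\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sink}{u_{\mathrm{s}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{A Short Proof of the Ergodicity Threshold\\ for the Data Collection Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Data Collection Process of Gillani, Bagchi and Vyavahare, a
discrete-time queueing network on a finite connected undirected weighted graph
in which packets arrive as Bernoulli processes and walk at random to a sink.
Their main theorem states that the process is ergodic below a positive critical
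arrival rate and non-ergodic at and above it. We give a one-page proof that also
yields a formula for the critical rate. If the queue lengths are read as
currents injected into the graph, the drift of the dissipated energy can be
computed in one line, and Foster's criterion gives ergodicity. Conservation of
flow gives the converse. As short consequences we obtain a slightly stronger form
of their spectral lower bound on the critical rate, and geometric ergodicity
below that rate with constants depending on the network and the rate. We also
show that the explicit convergence bound in their manuscript cannot hold as
stated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit a model of data collection in a multi-hop network due to Gillani,
Bagchi and Vyavahare~\cite{GBV}. Node $v$ of an undirected graph creates a packet
with probability $\beta J(v)$ in each time slot, every non-empty queue passes one
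packet to a random neighbor, and a sink absorbs whatever reaches it. The main
theorem of~\cite{GBV} is that there is a $\beta^*>0$ such that the queues form an
ergodic Markov chain exactly when $\beta<\beta^*$. This theorem underlies the
distributed Laplacian solver of Gillani and Bagchi~\cite{GB}.

The proof in~\cite{GBV} follows the method of Georgiadis and
Szpankowski~\cite{GS,Szp}. It introduces auxiliary systems in which some queues
never empty, compares them with the original by coupling, and stabilizes the
queues one at a time by induction. For this it needs monotonicity and continuity
of the occupancy probabilities in $\beta$, Loynes' theorem~\cite{Loynes} and an
isolation lemma. A further coupling is used for instability. Our proof needs none
of these. It treats all queues at once by computing the one-step drift of
$xL^{-1}x^T$, where $x$ is the vector of queue lengths and $L$ is the Laplacian
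grounded at the sink. The drift of $x$ carries a factor $L$, which cancels
$L^{-1}$. What remains is a sum with one negative term for each non-empty queue.

The threshold we obtain is the familiar load condition for open
networks~\cite{Jackson,GM}, and it is implicit in the steady-state calculation
of~\cite[Section~4]{GBV}. For continuous-time Jackson networks the condition
follows from the product form; see Popov~\cite{Popov} for recent work on the
critical case. That formula does not apply directly here, where all queues serve
simultaneously. Proofs that avoid it use the Lyapunov functions of Fayolle,
Malyshev, Men'shikov and Sidorenko~\cite{FMMS}, smoothed piecewise linear
functions~\cite{BK}, suitably tuned sums of exponentials~\cite{IT}, or fluid
limits~\cite{Dai}. These methods allow arbitrary routing. On an undirected graph
we can avoid their smoothing, tuning and passage to a limit, because one
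quadratic form works on every face of the orthant.

The ingredients of the argument have precedents. Quadratic Lyapunov functions are
a standard tool for queueing networks; see Kumar and Meyn~\cite{KM}. The closest
work we know is that of Sarantsev~\cite[Corollary~3.3]{Sar}, who uses the same
quadratic form, and the exponential of its square root, for reflected Brownian
motion with a symmetrizable reflection matrix. The form is also the energy
pairing used by Baker and Shokrieh~\cite{BS} for chip-firing. Our contribution is
to observe that it applies directly to the discrete chain of~\cite{GBV} and
reduces their theorem to a short calculation. No result from the works above is
used in our proofs.

Section~\ref{sec:results} describes the model and states the results.
Section~\ref{sec:ergodicity} contains the whole proof of the main theorem.
Sections~\ref{sec:rate} and~\ref{sec:geo} derive the lower bound on $\beta^*$ and
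geometric ergodicity, and Section~\ref{sec:concl} closes with some remarks.
Statements and numbering from~\cite{GBV} refer to the arXiv manuscript with the
title given in the bibliography. We have not compared it with the journal text.

\section{Main results}
\label{sec:results}

\subsection{The model}
\label{subsec:model}

Let $G=(V,E,w)$ be a finite connected undirected graph with positive edge
weights. Loops are allowed, and $w_{uv}=0$ for non-adjacent $u,v$. Write
$d_u=\sum_v w_{uv}$ and $P_w[u,v]=w_{uv}/d_u$. Connectedness is the same as
irreducibility of $P_w$. The aperiodicity assumed in~\cite{GBV} will not be
needed. Fix a sink $\sink$ and put $U=V\setminus\{\sink\}$. All vectors are row
vectors indexed by $U$, and $e_v$ is the unit vector at $v$. We are given a
non-zero \emph{relative rate vector} $J\ge 0$. (In~\cite{GBV} it has an extra
coordinate $J(\sink)=-\sum_{v\in U}J(v)$, which does not affect the dynamics.) A
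\emph{rate} is a number $\beta\ge0$ with $\beta J(v)\le1$ for all $v\in U$.

The \emph{Data Collection Process} is the Markov chain $Q_t\in\mathbb{Z}_+^U$ of
queue lengths that evolves as follows. In slot $t$, each $u\in U$ with $Q_t(u)>0$
sends one packet, choosing the recipient $v$ with probability $P_w[u,v]$, and
each $v\in U$ creates a packet with probability $\beta J(v)$. All choices are
independent. Packets sent to $\sink$ are deleted. We write $\K$ for the
transition matrix of the chain. The chain is \emph{ergodic} if there is a
probability distribution $\pi$ such that $\K^t[x,\cdot]\to\pi$ in total variation
for every initial state $x$. In that case $\pi$ is the unique stationary
distribution.

Let $P$ be the restriction of $P_w$ to $U\times U$. The random walk reaches the
sink almost surely, so $P^k\to0$, and we may define
\[
\Gamma=(I-P)^{-1}=\sum_{k\ge0}P^k,\qquad h=J\Gamma .
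\]
Here $\Gamma[u,v]$ is the expected number of visits to $v$ by a walk started at
$u$ and stopped at the sink. The series shows that $h\ge J$.

\subsection{The ergodicity threshold}

The following theorem contains Theorem~1 of~\cite{GBV}.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{subsec:model}, let
$\beta^*=1/\max_{v\in U}h(v)>0$, and let $\beta$ be a rate.
\begin{enumerate}
\item[(a)] If $\beta<\beta^*$, the process is ergodic, and its stationary
distribution satisfies $\pi\{x:x(v)>0\}=\beta h(v)$ for all $v\in U$.
\item[(b)] If $\beta\ge\beta^*$, the process is not ergodic. Moreover, unless
$\beta=\beta^*=1/\max_v J(v)$, it has no stationary distribution, and
$\sum_vQ_t(v)\to\infty$ in probability from every initial state.
\end{enumerate}
\end{theorem}

The exception in the last sentence is necessary. If $J=e_u$ and the sink is the
only neighbor of $u$, then $\beta^*=1$, and at this rate
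$Q_t(u)=\max\{Q_0(u),1\}$ for all $t\ge1$. The queues stay bounded, although the
chain never forgets its initial state.

\subsection{A spectral bound on the critical rate}

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest of the $d_u$, $u\in V$,
and let $\lambda_2$ be the second largest eigenvalue of $P_w$.

\begin{theorem}
\label{thm:rate}
In the setting of Section~\ref{subsec:model},
\[
\beta^*\ \ge\ \frac{1-\lambda_2}{\sum_{v\in U}J(v)}\cdot
\frac{d_{\sink}}{d_{\max}+d_{\sink}} .
\]
\end{theorem}

Theorem~2 of~\cite{GBV} has the smaller numerator $\sqrt{d_{\min}d_{\sink}}$ in
place of $d_{\sink}$, and so follows from this.

\subsection{Geometric ergodicity}

\begin{theorem}
\label{thm:geo}
In the setting of Section~\ref{subsec:model}, let $\beta<\beta^*$. There are
constants $a,R<\infty$ and $\rho<1$, depending on the network, $J$ and $\beta$,
such that for all states $x$ and all $t\ge0$,
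\[
\dtv\bigl(\K^t[x,\cdot],\pi\bigr)\le R\,e^{a\sum_v x(v)}\rho^t .
\]
\end{theorem}

This is geometric ergodicity as defined in~\cite{GBV}. Theorem~3 of~\cite{GBV}
asserts a bound with explicit constants. We do not recover that bound, and
Proposition~\ref{prop:counter} shows that it is false as stated.

\section{Ergodicity and the critical rate}
\label{sec:ergodicity}

We use the following textbook drift criteria. Part (ii) is needed only in
Section~\ref{sec:geo}.

\begin{lemma}[Foster~\cite{Foster}; Meyn and Tweedie~{\cite[Theorems 14.0.1 and 15.0.1]{MT}}]
\label{lem:foster}
Let $\K$ be a transition matrix on a countable set. Suppose that some state $o$
can be reached from every state and that $\K[o,o]>0$. Let $\Phi$ be a real
function with $\K\Phi$ finite everywhere.
\begin{enumerate}
\item[(i)] If $\Phi\ge0$ and $\K\Phi\le\Phi-1$ outside a finite set, the chain is
ergodic.
\item[(ii)] If $\Phi\ge1$ and, for some $\lambda<1$, $\K\Phi\le\lambda\Phi$
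outside a finite set, the chain is ergodic and there are $R<\infty$ and $\rho<1$
with $\dtv(\K^t[x,\cdot],\pi)\le R\,\Phi(x)\rho^t$ for all $x$ and $t$.
\end{enumerate}
\end{lemma}

In the language of~\cite{MT}, the hypothesis on $o$ makes the chain
$\psi$-irreducible and aperiodic, and makes finite sets petite. We also recall
that a countable chain without a stationary distribution has no positive
recurrent state, so that $\K^t[x,y]\to0$ for all $x,y$~\cite[Chapter~XV]{Feller}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\beta h$. Then $\eta(I-P)=\beta J$ and $\max_v\eta(v)=\beta/\beta^*$.
Let $\one_x$ be the indicator vector of $\{v:x(v)>0\}$, and let $\E_x$ denote
expectation when $Q_0=x$. The increment $\xi=Q_1-Q_0$ lies in the finite set
$\{-1,\dots,|V|\}^U$. Counting created, sent and received packets gives
\begin{equation}
\label{eq:drift}
\E_x\xi=\beta J-\one_x+\one_xP=(\eta-\one_x)(I-P).
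\end{equation}
We also note that
\begin{equation}
\label{eq:empty}
\text{if $\max_v\beta J(v)<1$, then $0$ can be reached from every state and
$\K[0,0]>0$.}
\end{equation}
Indeed, with positive probability no packet is created in a slot and every packet
sent moves one edge closer to the sink. This leaves the state $0$ fixed, and in
any other state it lowers the integer $\sum_vx(v)\,\mathrm{dist}(v,\sink)$.

\paragraph{Sufficiency.}
Let $\beta=(1-\delta)\beta^*$ with $0<\delta\le1$. Let $D$ be the diagonal matrix
with entries $d_v$, $v\in U$, and let $L=D(I-P)$ be the grounded Laplacian. It is
symmetric because $G$ is undirected. It is positive definite because $G$ is
connected and, with the convention $f(\sink)=0$,
\begin{equation}
\label{eq:dirichlet}
fLf^T=\sum_{\{u,v\}\in E}w_{uv}\bigl(f(u)-f(v)\bigr)^2 .
\end{equation}
Hence $\|x\|^2=xL^{-1}x^T$ defines a Euclidean norm. Let $B$ be its maximum on
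$\{-1,\dots,|V|\}^U$. By~\eqref{eq:drift} and $(I-P)L^{-1}=D^{-1}$,
\[
(\E_x\xi)\,L^{-1}x^T=(\eta-\one_x)D^{-1}x^T
=-\sum_{v\in U}\frac{1-\eta(v)}{d_v}\,x(v),
\]
since $\one_x(v)x(v)=x(v)$. Expanding $\|x+\xi\|^2$ and using
$\eta(v)\le1-\delta$, we get
\begin{equation}
\label{eq:energy}
\E_x\|Q_1\|^2-\|x\|^2\ \le\ B^2-2\delta\sum_{v\in U}\frac{x(v)}{d_v}.
\end{equation}
The right side is at most $-1$ for all but finitely many states $x$. As
$\beta J(v)\le\eta(v)<1$ for all $v$, \eqref{eq:empty} applies, and the chain is
ergodic by Lemma~\ref{lem:foster}(i).

\paragraph{Necessity.}
Let $\beta$ be any rate for which a stationary distribution $\pi$ exists. Put
$p(v)=\pi\{x:x(v)>0\}$ and start the chain from $\pi$. By~\eqref{eq:drift},
\[
\E\bigl[(Q_t-Q_0)/t\bigr]=(\eta-p)(I-P)\qquad\text{for every }t\ge1 .
\]
The vectors $(Q_t-Q_0)/t$ are uniformly bounded. They tend to $0$ in probability,
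because $Q_t$ and $Q_0$ both have law $\pi$. So the left side tends to $0$, and
$p=\eta$ since $I-P$ is invertible. This completes the proof of (a), and it gives
\[
\beta/\beta^*=\max_vp(v)\le1-\pi(0).
\]
If $\max_v\beta J(v)<1$, then $\pi(0)>0$ by~\eqref{eq:empty}. Hence for
$\beta\ge\beta^*$ a stationary distribution can exist only if
$\beta=\beta^*=1/\max_vJ(v)$. Outside that case the chain is therefore not
ergodic, and $\K^t[x,y]\to0$ for all $x,y$, which means that
$\sum_vQ_t(v)\to\infty$ in probability.

In the remaining case $\beta J(u)=1$ for some $u$. The queue at $u$ gains a packet
in every slot and loses at most one, so it never decreases. A limit law common to
all initial states would give mass $1$ to $\{x:x(u)\ge k\}$ for every $k$, which
is impossible. So the chain is not ergodic in this case either.
\end{proof}

\section{Bounding the critical rate}
\label{sec:rate}

By Theorem~\ref{thm:main}, a lower bound on $\beta^*$ is an upper bound on $h$.
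We use the variational characterization of the spectral
gap~\cite[Chapter~13]{LPW}: for every $f:V\to\mathbb{R}$,
\begin{equation}
\label{eq:poincare}
\sum_{\{u,v\}\in E}w_{uv}\bigl(f(u)-f(v)\bigr)^2\ \ge\
(1-\lambda_2)\min_{c\in\mathbb{R}}\sum_{u\in V}d_u\bigl(f(u)-c\bigr)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $v\in U$ and let $f=e_vL^{-1}$, extended by $f(\sink)=0$. Then
$f(v)=fLf^T>0$. Apply~\eqref{eq:dirichlet} and~\eqref{eq:poincare}, and keep only
the terms $u=v$ and $u=\sink$ on the right. This gives
\[
f(v)\ \ge\ (1-\lambda_2)\min_c\bigl[d_v(f(v)-c)^2+d_{\sink}c^2\bigr]
=(1-\lambda_2)\,\frac{d_vd_{\sink}}{d_v+d_{\sink}}\,f(v)^2 .
\]
Since $\Gamma=L^{-1}D$, it follows that
\[
\Gamma[v,v]=d_vf(v)\le\frac{d_{\max}+d_{\sink}}{(1-\lambda_2)\,d_{\sink}} .
\]
The Markov property at the first visit to $v$ gives $\Gamma[u,v]\le\Gamma[v,v]$
for all $u\in U$. Thus $h(v)\le\Gamma[v,v]\sum_{u\in U}J(u)$, and we conclude by
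maximizing over $v$.
\end{proof}

\section{The rate of convergence}
\label{sec:geo}

We pass from the energy to the exponential of its square root, as
in~\cite{Sar}. Exponentiating a Lipschitz Lyapunov function is a standard step;
see for example~\cite[Section~1]{IT}.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
We keep the notation of Section~\ref{sec:ergodicity}. Let
$c=\min_{v\in U}1/(d_v\|e_v\|)$. For every state $x$ the triangle inequality gives
$c\|x\|\le\sum_vx(v)/d_v$. Start the chain at $x$ and put $Z=\|Q_1\|-\|x\|$. Then
$|Z|\le B$ and
\[
2\|x\|Z\le2\|x\|Z+Z^2=\|Q_1\|^2-\|x\|^2 .
\]
By~\eqref{eq:energy}, $2\|x\|\,\E_xZ\le B^2-2c\delta\|x\|$. Hence
$\E_xZ\le-c\delta/2$ outside the finite set $\{x:\|x\|<B^2/(c\delta)\}$. Take
$\theta=\min\{1/B,\ c\delta/(4B^2)\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
outside that set we have
\[
\E_xe^{\theta Z}\le1-\theta c\delta/2+\theta^2B^2\le1-\theta c\delta/4 .
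\]
So Lemma~\ref{lem:foster}(ii) applies to $\Phi(x)=e^{\theta\|x\|}$, and we may
take $a=\theta\max_v\|e_v\|$.
\end{proof}

We now turn to the explicit bound in~\cite[Theorem~3]{GBV}. Let $\thit$ be the
largest expected hitting time of the walk $P_w$. For $\beta=(1-\delta)\beta^*$
with $0<\delta<1$, and for states $x,y$ with at most $N$ packets each, the bound
reads
\begin{equation}
\label{eq:claimed}
\dtv\bigl(\K^t[x,\cdot],\K^t[y,\cdot]\bigr)\le
2^{(8\thit+(8N-1)\delta-\delta t)/(4\thit+\delta)} .
\end{equation}
It would make a backlog of $N$ packets disappear in about $8N$ slots, however
small $\delta$ is. The busiest node, however, has spare capacity only $\delta$.

\begin{proposition}
\label{prop:counter}
For every network and $J$ as in Section~\ref{subsec:model},
inequality~\eqref{eq:claimed} fails for $\delta=1/10$ and suitable $x,y,t$.
\end{proposition}

\begin{proof}
Choose $v$ maximizing $h$, so that $\eta(v)=9/10$. Take $x=Ne_v$, $y=0$ and
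$t=9N$. The right side of~\eqref{eq:claimed} then tends to $0$ as $N\to\infty$.

Let $W(z)=(z\Gamma)(v)$. By~\eqref{eq:drift}, the drift of $W$ at any state $z$ is
$\eta(v)-\one_z(v)\ge-1/10$. Since $W(x)\ge N$, we get $\E_xW(Q_{9N})\ge N/10$.
Increments are bounded, so starting from $x$ we also have $W(Q_{9N})\le CN$, with
$C$ independent of $N$. Therefore the event $\{W(Q_{9N})>N/20\}$ has probability
at least $1/(20C)$ when $Q_0=x$. When $Q_0=0$ its probability tends to $0$, by
Theorem~\ref{thm:main}(a). So the left side of~\eqref{eq:claimed} does not tend
to $0$.
\end{proof}

\section{Concluding remarks and future directions}
\label{sec:concl}

Part (a) of Theorem~\ref{thm:main} includes the link with Laplacian systems found
in~\cite{GBV}: the stationary occupancy probabilities $p$ satisfy
$(pD^{-1})L=\beta J$. The Laplacian whose system the process solves is thus also
the one that proves its ergodicity.

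The proof of sufficiency relies on the symmetry of $L$, and we make no claim for
directed graphs. The constants $R$ and $\rho$ in Theorem~\ref{thm:geo} are not
explicit. For algorithmic purposes it would be useful to know the correct
dependence of the mixing time on the graph and on $\delta$.

\end{document}
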